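# A Split Randomized Coordinate Subgradient Method with Optimal Complexity for Nonsmooth Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized coordinate subgradient method (RCS) of Zhao, Chen, Zhu and Li finds an $\varepsilon$-stationary point of a weakly convex function $h(\Phi(x))$ with $N$ blocks of variables in $\mathcal O(N\varepsilon^{-4})$ iterations. Outside the Lipschitz case, their theorem requires a global error bound and a bounded critical set. We remove the factor $N$ from the leading term when $h$ is weakly convex and $\nabla\Phi$ is locally Lipschitz. Our method also uses one subgradient of $h$ and one block of the Jacobian per iteration, and it needs $\mathcal O(\varepsilon^{-4}+N\varepsilon^{-3})$ iterations whenever the initial sublevel set is bounded. For convex Lipschitz $h$ and Lipschitz $\nabla\Phi$, it needs $\mathcal O(\varepsilon^{-6}+N\varepsilon^{-4})$ iterations with no boundedness assumption. We prove that both bounds are optimal among dimension-free guarantees for randomized algorithms. We also prove that every method restricted to the block subgradients used by RCS needs $\Omega(N\varepsilon^{-4})$ iterations.

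## 1 Introduction

A coordinate method makes each iteration cheap by working with one of $N$ blocks of variables. It saves work overall only if the number of iterations grows by less than a factor of $N$. This paper determines how much can be saved for nonsmooth composite problems.

### 1.1 Motivations, problem setup, and examples

We study
$$\min_{x=(x_1,\dots,x_N)\in\mathbb R^d}\ f(x)=h(\Phi(x)),\tag{1}$$
where $\Phi:\mathbb R^d\to\mathbb R^n$ is smooth and $h$ is available through values and subgradients. Stationarity is measured by the gradient of the Moreau envelope $f_\lambda$.

RCS [1] computes $\zeta\in\partial h(\Phi(x))$, samples a block $i$, and moves $x_i$ along $-\nabla_i\Phi(x)^\top\zeta$. Suppose that $f$ is weakly convex and that its subgradients have norm at most $L_1\|x\|+L_2$. Theorem 6.1 of [1], with the best step size, gives $\min_k\mathbb E\|\nabla f_\lambda(x^k)\|^2\le\varepsilon^2$ after $\mathcal O(N\varepsilon^{-4})$ iterations in two situations: either $L_1=0$, or $\partial f$ is globally metrically subregular and the critical set is bounded.

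This is the same number of block Jacobian products as the full subgradient method uses [2]. We ask whether the factor $N$ is necessary, and what the complexity is without the error bound.

We work with the two classes of composite functions singled out in [1]. In both, $h$ and $\nabla\Phi$ are Lipschitz. In the first, $h$ is convex. In the second, $h$ is weakly convex and $\Phi$ is Lipschitz. These classes contain the three applications in [1]: robust M-estimation, support vector machines and robust phase retrieval.

### 1.2 Main contributions

Normalize $h$ to be $1$-Lipschitz. Let $\rho$ be the composite weak convexity constant and $\Delta$ the initial gap. Let $G$ and $G_i$ bound $\|\nabla\Phi\|$ and $\|\nabla_i\Phi\|$ on a compact set specified in Section 2.

**(a)** We introduce a split randomized coordinate subgradient method (SRCS) with iteration complexity
$$\mathcal O\left(\frac{\rho\Delta}{\varepsilon^2}\left(\frac{G^2}{\varepsilon^2}+\frac{\sum_iG_i}{\varepsilon}+N\right)\right);\tag{2}$$
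see Theorem 5.1. No error bound is assumed.

**(b)** The error bound hypotheses of [1] force the initial sublevel set to be bounded. Under this weaker condition we obtain $\mathcal O(\varepsilon^{-4}+N\varepsilon^{-3})$ iterations, a gain of order $\min\{N,1/\varepsilon\}$ (Corollary 5.1). Without it we obtain $\mathcal O(\varepsilon^{-6}+N\varepsilon^{-4})$ (Corollary 5.2).

**(c)** We prove matching lower bounds for arbitrary randomized algorithms, both for (2) when $G_i^2\ge\rho\Delta$ and for the unbounded case. We also prove an $\Omega(N\varepsilon^{-4})$ bound for methods that see only values and block subgradients of $f$ (Theorem 6.1). Thus no change of step sizes, sampling or momentum in RCS can deliver the gain in (b).

The comparison with [1] has three qualifications. We need weak convexity of $h$ and Lipschitz continuity of $\nabla\Phi$, at least on bounded sets, whereas [1, Theorem 6.1] is phrased in terms of $f$. We evaluate subgradients of $h$ outside the range of $\Phi$, and occasionally evaluate $f$. Finally, on a particular instance, $G$ and $\rho$ may exceed the best Lipschitz and weak convexity constants of $f$.

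### 1.3 Related works

*Coordinate and composite methods.* Convex coordinate subgradient methods appear in [5, 6]. The linearized block method of [7] assumes that $h$ is smooth. Drusvyatskiy and Paquette [4] need $\widetilde{\mathcal O}(\varepsilon^{-3})$ full Jacobian products, but they assume that $h$ is convex and that its proximal map is available.

SRCS combines known devices. The outer loop is prox-linear [4]. Separating the costs of two oracles is the idea of gradient sliding [12], and a quadratic splitting penalty is used for this purpose in [13]. The inner loop is accelerated coordinate descent with nonuniform sampling [14, 15], implemented as in [17]. Its nonsmooth block is treated as inexactly smooth, following [16].

*Analysis beyond Lipschitz continuity.* Full subgradient methods retain the $\varepsilon^{-4}$ rate under conditions such as bounded sublevel sets [8, 9]. Convex problems with linear growth are studied in [10]. Fazla et al. [11] obtain tight $\varepsilon^{-6}$ bounds for stochastic oracles with quadratically growing variance. Theorem 6.1(c) is a counterpart for exact oracles that also determines the dependence on $N$.

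*Lower bounds.* Li and Pan [3] proved that $\Omega(\rho\Delta G^2\varepsilon^{-4})$ queries are necessary for Lipschitz weakly convex functions. Their result allows a full-subdifferential oracle and a wider range of $\Delta$ than ours, but it involves neither blocks nor composite structure. The coupling of stages in (8) below is theirs. We use it with radial gates and general convex penalties, built from the classical chain and max-affine examples [18]. Random rotations are standard [19], and Lemma 4.3 is in the spirit of the simulation argument in [20]. An $\varepsilon^{-3}$ lower bound for smooth nonconvex–concave minimax problems is given in [21].

### 1.4 Notation

Norms are Euclidean for vectors and matrix variables, and operator norms for linear maps. We write $a_+=\max\{a,0\}$, and $f'(x;D)$ for a directional derivative. In Section 6, $C$ denotes an absolute constant that may change between occurrences.

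## 2 Preliminaries and the Composite Assumption

### 2.1 Weak convexity and the Moreau envelope

A function $f$ is $\rho$-weakly convex if $f+\frac\rho2\|\cdot\|^2$ is convex. Its subgradients $g\in\partial f(x)$ and $g'\in\partial f(x')$ then satisfy
$$\langle g,D\rangle\le f'(x;D),\qquad \langle g-g',x-x'\rangle\ge-\rho\|x-x'\|^2.$$
For $0<\mu<1/\rho$, let $f_\mu(x)=\min_y\{f(y)+\frac1{2\mu}\|y-x\|^2\}$, and let $\hat x$ be the minimizer. We use the standard facts (see [4, Lemma 4.3] and [1, Proposition 2.1])
$$\nabla f_\mu(x)=\frac{x-\hat x}{\mu}\in\partial f(\hat x),\qquad f(x)-f_\mu(x)\ge\frac{\mu(1-\mu\rho)}2\|\nabla f_\mu(x)\|^2.\tag{3}$$

### 2.2 The composite assumption

If $h$ is $L_h$-Lipschitz, replacing $(h,\Phi)$ by $(h(\cdot/L_h),L_h\Phi)$ leaves $f$ unchanged. We therefore take $L_h=1$.

**Assumption 2.1.** The function $h$ is $1$-Lipschitz and $\rho_h$-weakly convex, and $\nabla\Phi$ is $L_\Phi$-Lipschitz. The constants $\rho,\Delta>0$ satisfy
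$$L_\Phi+\rho_h\|\nabla\Phi(x)\|^2\le\rho\quad\text{for all }x,\qquad f(x^0)-\inf f\le\Delta.$$

For convex $h$, this imposes no bound on $\nabla\Phi$. Under Assumption 2.1, $f$ is $\rho$-weakly convex and $\partial f(x)=\nabla\Phi(x)^\top\partial h(\Phi(x))$; see [4, Lemma 4.2] and [1, Lemma 2.1 and Section 3]. We set $\lambda=1/(2\rho)$.

Given $\varepsilon>0$, let $G$ and $G_i$ be positive upper bounds for $\|\nabla\Phi\|$ and $\|\nabla_i\Phi\|$ on the compact set
$$\mathcal D_\varepsilon=\{x:\ f(x)\le f(x^0),\ \|x-x^0\|\le13\Delta/\varepsilon\}.$$

## 3 Split Randomized Coordinate Subgradient Method

RCS computes a whole subgradient of $h$, but it keeps only the effect of that subgradient on one block. SRCS keeps the rest in an auxiliary variable $v\in\mathbb R^n$, which it updates at every iteration.

Fix a center $x$, and write $J=\nabla\Phi(x)$ and $J_i=\nabla_i\Phi(x)$. For $w=(w_0,\dots,w_N)=(v,u_1,\dots,u_N)$ and $\beta>0$, define the convex function
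$$F(v,u)=h(\Phi(x)+v)+\frac{\rho_h}2\|v\|^2+\frac\beta2\|Ju-v\|^2+\rho\|u\|^2.$$
Given $\zeta\in\partial h(\Phi(x)+v)$ and $y=\beta(Ju-v)$, a subgradient $g$ of $F$ has the blocks
$$g_0=\zeta+\rho_hv-y,\qquad g_i=J_i^\top y+2\rho u_i\quad(1\le i\le N).\tag{4}$$
For an epoch length $K$ and $1\le i\le N$, put
$$\ell_0=\rho_h+6K\beta,\quad \ell_i=2(\rho+\beta G_i^2),\quad \Lambda=\sum_{i=1}^N\sqrt{\ell_i},\quad p_0=1,\quad p_i=\frac{\sqrt{\ell_i}}\Lambda.$$
Let $\theta_0=1$, and let $\theta_{k+1}\in(0,1)$ solve $\theta_{k+1}^2=(1-\theta_{k+1})\theta_k^2$. Then $1/\theta_{k+1}\ge1/\theta_k+1/2$, so $\theta_k$ decreases and $\theta_k\le2/(k+2)$.

**Algorithm 1 (SRCS).** For $s=0,\dots,S-1$:

1. Take the center $x=x^s$, and set $w^0=q^0=0$.
2. For $k=0,\dots,K-1$:
   - Set $\bar w=(1-\theta_k)w^k+\theta_kq^k$.
   - Sample $i\in\{1,\dots,N\}$ with probability $p_i$, and compute $g_0$ and $g_i$ at $\bar w$ by (4).
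   - For $j\in\{0,i\}$, set $w_j^{k+1}=\bar w_j-g_j/\ell_j$ and $q_j^{k+1}=q_j^k-p_jg_j/(\theta_k\ell_j)$.
   - For all other $j$, set $w_j^{k+1}=\bar w_j$ and $q_j^{k+1}=q_j^k$.
3. Write $w^K=(v^K,u^K)$. If $f(x+u^K)+\frac\rho2\|u^K\|^2\le f(x)$, set $x^{s+1}=x+u^K$. Otherwise set $x^{s+1}=x$.

Step 2 needs no operation on a full vector in $\mathbb R^d$. As in [17], write $\bar w=q^k+\theta_k^2e^k$ and $w^{k+1}=q^{k+1}+\theta_k^2e^{k+1}$, with $e^0=0$. Only the blocks $j\in\{0,i\}$ of $e^k$ change, by $\theta_k^{-2}(p_j/\theta_k-1)g_j/\ell_j$. The images under $J$ of the $u$-parts of $q^k$ and $e^k$ are maintained using the single product $J_ig_i$.

An iteration therefore costs one subgradient of $h$, one product with each of $J_i^\top$ and $J_i$, and $\mathcal O(n+\dim x_i)$ arithmetic operations. This matches the implementations of RCS in [1]. The working memory is $\mathcal O(n+d)$.

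### 3.1 A preliminary recursion for SRCS

**Lemma 3.1 (one epoch).** Suppose that Assumption 2.1 holds, $\|J\|\le G$ and $\|J_i\|\le G_i$. Then, for every $u\in\mathbb R^d$,
$$\mathbb E\Big[f(x+u^K)+\frac\rho2\|u^K\|^2\Big]\le f(x+u)+\left(\frac{3\rho}2+\frac{2(\rho+\Lambda^2)}{K^2}+\frac{12\beta G^2}K\right)\|u\|^2+\frac1\beta.$$

The number of blocks enters only through $\Lambda$, in the term that decays like $K^{-2}$. This is the source of the improvement.

*Proof.* We have $|f(x+u)-h(\Phi(x)+Ju)|\le\frac{L_\Phi}2\|u\|^2$ and $\|Ju-v\|\le\frac\beta2\|Ju-v\|^2+\frac1{2\beta}$. Hence, for all $v$ and $u$,
$$f(x+u)+\frac\rho2\|u\|^2\le F(v,u)+\frac1{2\beta},\qquad F(Ju,u)\le f(x+u)+\frac{3\rho}2\|u\|^2.\tag{5}$$

Let $D=w^{k+1}-\bar w$, which is supported on blocks $0$ and $i$. Since $h$ is $1$-Lipschitz, every $\zeta\in\partial h(z)$ satisfies
$$h(z+D_0)-h(z)-\langle\zeta,D_0\rangle\le2\|D_0\|\le2K\beta\|D_0\|^2+\frac1{2K\beta}.$$
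Also $\frac\beta2\|J_iD_i-D_0\|^2\le\beta G_i^2\|D_i\|^2+\beta\|D_0\|^2$. Expanding the quadratic terms of $F$ gives
$$F(w^{k+1})\le F(\bar w)+\sum_{j\in\{0,i\}}\Big(\langle g_j,D_j\rangle+\frac{\ell_j}2\|D_j\|^2\Big)+\frac1{2K\beta}.$$
Let $\mathbb E_k$ denote expectation over the index sampled at iteration $k$. Since $D_j=-g_j/\ell_j$,
$$\mathbb E_kF(w^{k+1})\le F(\bar w)-\sum_{j=0}^N\frac{p_j\|g_j\|^2}{2\ell_j}+\frac1{2K\beta}.$$

Define $\|w\|_*^2=\sum_{j=0}^N\ell_jp_j^{-2}\|w_j\|^2$. For any fixed $w$, the update of $q^k$ gives
$$\frac{\theta_k^2}2\mathbb E_k\|q^{k+1}-w\|_*^2=\frac{\theta_k^2}2\|q^k-w\|_*^2+\theta_k\langle g,w-q^k\rangle+\sum_{j=0}^N\frac{p_j\|g_j\|^2}{2\ell_j}.$$
We have $\theta_k(w-q^k)=(1-\theta_k)(w^k-\bar w)+\theta_k(w-\bar w)$, so convexity yields
$$F(\bar w)+\theta_k\langle g,w-q^k\rangle\le(1-\theta_k)F(w^k)+\theta_kF(w).$$
Combine the last three displays and put $E_k=\mathbb EF(w^k)-F(w)$. Then
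$$\frac{E_{k+1}}{\theta_k^2}+\frac12\mathbb E\|q^{k+1}-w\|_*^2\le\frac{1-\theta_k}{\theta_k^2}E_k+\frac12\mathbb E\|q^k-w\|_*^2+\frac1{2K\beta\theta_k^2}.$$
This telescopes exactly, and the coefficient of $E_0$ is zero. Using $\theta_{K-1}\le\min\{\theta_k,2/K\}$ for $k<K$, we obtain
$$\mathbb EF(w^K)\le F(w)+\frac2{K^2}\|w\|_*^2+\frac1{2\beta}.$$
For $w=(Ju,u)$ we have $\|w\|_*^2=\ell_0\|Ju\|^2+\Lambda^2\|u\|^2\le(\rho+6K\beta G^2+\Lambda^2)\|u\|^2$. The lemma follows from (5). ∎

## 4 Analytical Results

This section collects three tools that do not depend on the algorithm.

### 4.1 Changing the envelope parameter

**Lemma 4.1 (comparison of envelopes).** If $f$ is $\rho$-weakly convex and $0<\mu\le\nu<1/\rho$, then
$$(1-\nu\rho)\|\nabla f_\nu(x)\|\le(1-\mu\rho)\|\nabla f_\mu(x)\|.$$

*Proof.* Put $a=\nabla f_\nu(x)$, $b=\nabla f_\mu(x)$ and $e=\nu a-\mu b$. By (3) and weak convexity, $\langle a-b,e\rangle\le\rho\|e\|^2$. Since $\nu(a-b)=e-(\nu-\mu)b$, it follows that $(1-\nu\rho)\|e\|\le(\nu-\mu)\|b\|$. Insert this into $\nu\|a\|\le\|e\|+\mu\|b\|$. ∎

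Taking $\mu=1/(6\rho)$ and $\nu=\lambda$, and using (3), gives
$$\min_u\{f(x+u)+3\rho\|u\|^2\}\le f(x)-\frac1{40\rho}\|\nabla f_\lambda(x)\|^2.\tag{6}$$

### 4.2 Error bounds and localization

**Lemma 4.2 (localization).** Let $f=h\circ\Phi$ be weakly convex and bounded below, and let $\mathcal S=\{x:f(x)\le f(x^0)\}$.

(a) Suppose that the critical set $\overline{\mathbb X}$ is bounded and that $\operatorname{dist}(x,\overline{\mathbb X})\le\kappa\operatorname{dist}(0,\partial f(x))$ for all $x$. Then $\mathcal S$ is bounded.

(b) Suppose that $\mathcal S$ is bounded, $h$ is weakly convex on every ball, and $\nabla\Phi$ is Lipschitz on every ball. Then there is a composite function $\tilde f$ with bounded inner Jacobian that satisfies Assumption 2.1, equals $f$ on $\mathcal S$, and exceeds $f(x^0)$ elsewhere. It does not depend on the block partition.

*Proof.* (a) Fix an admissible $\mu$, and let $\Delta=f(x^0)-\inf f$. For $x\in\mathcal S$ we have $\|x-\hat x\|^2\le2\mu\Delta$. By (3) and the error bound at $\hat x$,
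$$\operatorname{dist}(x,\overline{\mathbb X})\le(1+\kappa/\mu)\sqrt{2\mu\Delta}.$$

(b) Choose smooth, radial, compactly supported cutoffs with values in $[0,1]$ such that $\chi_1=1$ on $\mathcal S$, $\chi_2=1$ on $\operatorname{supp}\chi_1$, and $\chi_3=1$ on the range of $\chi_2\Phi$. Set
$$\tilde\Phi=(\chi_2\Phi,\ A(1-\chi_1)),\qquad \tilde h(z,\sigma)=\chi_3(z)h(z)+\sigma.$$
On $\operatorname{supp}\chi_1$ we have $\tilde f=f+A(1-\chi_1)$. Elsewhere $\tilde f=h(\chi_2\Phi)+A>f(x^0)$, provided that $A>0$ is large.

The Jacobian of $\tilde\Phi$ is bounded and Lipschitz, and $\tilde h$ is Lipschitz. On $\operatorname{supp}\chi_3$, the function $h$ is a supremum of quadratics with uniformly bounded coefficients. Thus $\chi_3h$ is a supremum of functions with uniformly bounded Hessians, and so it is weakly convex. Finally, normalize as in Section 2.2. ∎

### 4.3 A rotation lemma

Let $U_1,\dots,U_p$ be independent, uniformly distributed orthogonal maps of Euclidean spaces $\mathcal E_1,\dots,\mathcal E_p$. In each round, a deterministic algorithm submits scalars and a fixed number of vectors $q$ in each $\mathcal E_a$. An oracle applies a fixed measurable rule to these scalars and the vectors $U_a^\top q$. The rule produces scalars and answer vectors $v\in\mathcal E_a$. The algorithm receives those scalars and the vectors $U_av$.

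**Lemma 4.3 (queries lie in a Gaussian span).** On an extended probability space, there are independent standard Gaussian vectors, one for each submitted vector and in the same space, with the following property. Almost surely, each $U_a^\top q$ lies in the span of the Gaussian vectors in $\mathcal E_a$ and the earlier answers $v\in\mathcal E_a$.

*Proof.* Reveal the pairs $(U_a^\top q,q)$ and $(v,U_av)$ one at a time. Let $\mathcal V_a$ be the span of their first members in $\mathcal E_a$. Each new pair arises by applying $U_a$ or $U_a^\top$ to a vector determined by the past. Hence, given the past, the maps remain independent and uniform among the orthogonal maps consistent with the revealed pairs.

When $q$ is submitted, draw a fresh Gaussian vector $\xi'$. If $q\in U_a\mathcal V_a$, set $\xi=\xi'$. Otherwise, the direction $e$ of the component of $U_a^\top q$ orthogonal to $\mathcal V_a$ is uniform on the unit sphere of $\mathcal V_a^\perp$. In that case set
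$$\xi=\operatorname{proj}_{\mathcal V_a}\xi'+\|\operatorname{proj}_{\mathcal V_a^\perp}\xi'\|\,e.$$
In both cases, $\xi$ is standard Gaussian given the past, and $U_a^\top q\in\mathcal V_a+\mathbb R\xi$ almost surely. Moreover, $\xi$ depends only on revealed pairs and fresh randomness, so it may be added to the past. Induction completes the proof. ∎

## 5 Convergence Analysis for Weakly Convex Case

**Theorem 5.1 (iteration complexity in expectation).** Let Assumption 2.1 hold, and run SRCS with
$$\beta=\frac{80\rho}{\varepsilon^2},\qquad S=\left\lceil\frac{80\rho\Delta}{\varepsilon^2}\right\rceil,\qquad K=\left\lceil3N+\frac{26\sum_iG_i}\varepsilon+\frac{1280G^2}{\varepsilon^2}\right\rceil.$$
Then
$$\frac1S\sum_{s=0}^{S-1}\mathbb E\|\nabla f_\lambda(x^s)\|^2\le\varepsilon^2.\tag{7}$$

Thus a uniformly chosen center is $\varepsilon$-stationary in mean square. For $\varepsilon^2\le\rho\Delta$, the number $SK$ of iterations is bounded by (2). Each epoch also evaluates $\Phi$ and $f$ once. Charging $N$ iterations for this evaluation does not change (2).

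*Proof.* The acceptance test makes $f(x^s)$ nonincreasing and gives $\sum_s\|x^{s+1}-x^s\|^2\le2\Delta/\rho$. For $s<S$, the Cauchy–Schwarz inequality yields
$$\|x^s-x^0\|^2\le(S-1)\frac{2\Delta}\rho\le\frac{160\Delta^2}{\varepsilon^2}.$$
Every center therefore lies in $\mathcal D_\varepsilon$, and Lemma 3.1 applies.

Since $\Lambda\le\sqrt\rho\,(\sqrt2N+\sqrt{160}\sum_iG_i/\varepsilon)$, we have
$$K\ge\max\{3,\ 2\Lambda/\sqrt\rho,\ 16\beta G^2/\rho\}.$$
The coefficient of $\|u\|^2$ in Lemma 3.1 is then at most $(\frac32+\frac14+\frac12+\frac34)\rho=3\rho$.

Whether or not the step is accepted, $f(x^{s+1})\le f(x^s+u^K)+\frac\rho2\|u^K\|^2$. Minimizing over $u$ in Lemma 3.1 and using (6) gives
$$\mathbb E[f(x^{s+1})\mid x^s]\le f(x^s)-\frac1{40\rho}\|\nabla f_\lambda(x^s)\|^2+\frac1\beta.$$
Summing over $s$ bounds the left side of (7) by $40\rho(\Delta/S+1/\beta)\le\varepsilon^2$. ∎

**Corollary 5.1 (bounded sublevel set).** Let $f$ be $\rho$-weakly convex with a bounded initial sublevel set, as it is under the hypotheses of [1, Theorem 6.1(b)]. Suppose that $h$ is weakly convex on every ball and that $\nabla\Phi$ is Lipschitz on every ball. Fix $0<\nu<1/\rho$. For $\varepsilon\le1$, SRCS finds a point with $\mathbb E\|\nabla f_\nu\|^2\le\varepsilon^2$ in
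$$\mathcal O(\varepsilon^{-4}+N\varepsilon^{-3})$$
iterations. The implied constant is independent of $\varepsilon$ and of the block partition.

*Proof.* The claim about the hypotheses of [1] is Lemma 4.2(a). Apply Theorem 5.1 to the function $\tilde f$ of Lemma 4.2(b), with every $G_i$ equal to its global Jacobian bound $G$. Its oracle is computed from the values and derivatives of $h$ and $\Phi$. Enlarge its constant $\tilde\rho$ so that $1/(2\tilde\rho)\le\nu$.

All centers lie in $\mathcal S$. At such a point, the proximal points of $f$ and $\tilde f$ both lie in $\mathcal S$, so they coincide. Lemma 4.1 converts (7) to the parameter $\nu$ at the cost of a constant factor in $\varepsilon$. ∎

**Corollary 5.2 (no boundedness assumption).** Under Assumption 2.1, if $\varepsilon^2\le\rho\Delta$ and $\varepsilon\|\nabla\Phi(x^0)\|\le\rho\Delta$, then SRCS attains (7) in
$$\mathcal O\left(\frac{(\rho\Delta)^3}{\varepsilon^6}+\frac{N(\rho\Delta)^2}{\varepsilon^4}\right)$$
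iterations.

*Proof.* Since $L_\Phi\le\rho$, we may take $G=G_i=14\rho\Delta/\varepsilon$. ∎

**Remark 5.1 (convex case).** If $h$ is convex and $\Phi$ is affine, the proof of Lemma 3.1 is valid with $\rho=0$. For a minimizer $x^*$, take $u=x^*-x^0$ and optimize $\beta$. A single epoch then gives
$$\mathbb Ef(x^0+u^K)-f(x^*)\le\left(\frac{7G}{\sqrt K}+\frac{4\sum_iG_i}K\right)\|x^0-x^*\|.$$
The leading term is again free of $N$.

**Remark 5.2 (proximal access).** If $h$ is convex and its proximal map is available, one can eliminate $v$. The function $\min_vF(v,u)=h_{1/\beta}(\Phi(x)+Ju)+\rho\|u\|^2$ satisfies both bounds in (5), and its block smoothness constants are at most $\ell_i$. The same proof, without block $0$, gives (2) without the term $G^2/\varepsilon^2$. This replaces $NG$ by $\sum_iG_i$ in the number of block products used in [4].

## 6 Lower Complexity Bounds

An instance now includes a fixed selection $\zeta(z)\in\partial h(z)$, and $x^0=0$. We consider two oracles.

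- A *composite query* $(i,x,u,z,y)$ returns $h(z)$, $\zeta(z)$, $\Phi(x)$, $\nabla\Phi(x)u$ and $\nabla_i\Phi(x)^\top y$.
- An *RCS query* $(i,x)$ returns $f(x)$ and $\nabla_i\Phi(x)^\top\zeta(\Phi(x))$.

Two composite queries suffice for an iteration of SRCS. An algorithm may choose its queries and its output by any randomized measurable rule. It must be defined in all dimensions.

**Theorem 6.1 (lower bounds for randomized algorithms).** There is an absolute constant $c>0$ with the following property. Let $N\ge1$ and $\varepsilon^2\le c\rho\Delta$. In each case below, for every algorithm making at most $Q$ queries, there is an instance with convex $h$ that satisfies Assumption 2.1 and the stated bounds, and on which the output has $\|\nabla f_\lambda\|\ge2\varepsilon$ with probability at least $1/2$.

(a) The queries are composite. The bounds $\|\nabla\Phi\|\le G$ and $\|\nabla_i\Phi\|\le G_i$ hold everywhere, where $\rho\Delta\le G_i^2\le G^2\le\sum_lG_l^2$ for all $i$, and
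$$Q\le c\,\frac{\rho\Delta}{\varepsilon^2}\left(\frac{G^2}{\varepsilon^2}+\frac{\sum_iG_i}\varepsilon\right).$$

(b) The queries are RCS queries. The bound $\|\nabla\Phi\|\le G$ holds everywhere, where $G^2\ge\rho\Delta$, and $Q\le cN\rho\Delta G^2/\varepsilon^4$.

(c) The queries are composite, $\|\nabla\Phi(0)\|^2\le\rho\Delta$, and $Q\le c\big((\rho\Delta)^3/\varepsilon^6+N(\rho\Delta)^2/\varepsilon^4\big)$.

Part (a) matches (2), because $N\le\sum_iG_i/\varepsilon$ in this range. The relations $G_i^2\le G^2\le\sum_lG_l^2$ only exclude redundant bounds. Part (b) separates SRCS from every method that uses RCS queries.

Part (c) matches Corollary 5.2. Its instances have linearly bounded subgradients with $L_1=\rho$ and $L_2=\sqrt{\rho\Delta}$. Hence no algorithm has an $\mathcal O(N\varepsilon^{-4})$ guarantee whose constant depends only on $L_1$, $L_2$, $\rho$ and $\Delta$.

For the proof, we build functions with $T$ stages. We show that their subgradients are large until the last stage is solved, and that the stages must be solved slowly and in order.

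### 6.1 The hard instances

Fix a smooth nonincreasing function $\eta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$. Put $\tau=1/100$ and $c_0=1/301$.

The variable is $x=(X_1,\dots,X_T)$, where the $X_j$ are matrices of the same shape with rows in $\mathbb R^m$. The rows are divided into $N$ groups, and block $i$ consists of group $i$ of every $X_j$. For a target matrix $W$ with $\|W\|=1$, put
$$r_j=\|X_j-W\|,\qquad \gamma_j=\eta(r_j),\qquad \gamma_0=1.$$
Given an affine map $\phi$ and a convex positively homogeneous function $\pi$, define
$$\Phi(x)=\Big(\big(\phi(X_j,\gamma_{j-1})\big)_{j=1}^T,\ 3\sum_{j=1}^T(1-\gamma_j)\Big),\qquad h\big((z_j)_j,\sigma\big)=\big\|(\pi(z_j)_+)_j\big\|+\sigma.$$
With $P=\pi\circ\phi+\tau$, this gives
$$f(x)=\Big\|\big((P(X_j,\gamma_{j-1})-\tau)_+\big)_{j=1}^T\Big\|+3\sum_{j=1}^T(1-\gamma_j).\tag{8}$$
We use two choices of $(W,\phi,\pi)$. Below, $e_k$ are the standard basis vectors of $\mathbb R^m$, and $B_i$ and $B$ are positive integers.

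**Instance I.** Group $i$ has $B_i$ rows, and $H=\sum_iB_i$. Every row of $W$ is $e_1/\sqrt H$. Let $M=\bigoplus_iM_i$, where $M_i$ acts on the rows of group $i$ by
$$(M_iX)^{(1)}=\sqrt{2B_i}\,X^{(1)},\qquad (M_iX)^{(k)}=B_i\big(X^{(k)}-X^{(k-1)}\big)\quad(k\ge2).$$
Then $\|M_i\|\le3B_i$ and $\|MW\|=\sqrt2$. Within a group,
$$\|X^{(k)}\|^2\le2\|X^{(1)}\|^2+2(k-1)\sum_{l\ge2}\|X^{(l)}-X^{(l-1)}\|^2.$$
Summing over rows gives $\|MX\|\ge\|X\|$. Set
$$\phi(X,\gamma)=\big(M(X-\gamma W),\ \sqrt2(1-\gamma)+\tau\big),\qquad \pi(Z,a)=\|Z\|-a.$$

**Instance II.** Each group has one row, and $H=NB^2$. For $k\le B^2$, let every row of $V_k$ be $e_k/\sqrt N$, and let $W=B^{-1}\sum_kV_k$. Set $\phi(X,\gamma)=(BX,\gamma e_1,1)$ and
$$\pi(Z,b,a)=\max\Big\{\frac{\|Z\|}B-a,\ \|b\|-a,\ \max_{k\le B^2}\big(\langle e_1,b\rangle-\langle V_k,Z\rangle\big)\Big\}-\tau a.$$
For this instance we write $B_i=B$.

In both instances, for $\gamma\in[0,1]$, the function $P$ is convex in $X$ and $3$-Lipschitz in $\gamma$. Moreover,
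$$P(W,\gamma)=0,\qquad P(0,\gamma)\le3,\qquad P(X,\gamma)\ge\|X-W\|-3,\tag{9}$$
$$P(X,1)\le\tau\ \Longrightarrow\ \|X-W\|\le1/4.\tag{10}$$
In Instance I, these follow from $\|MW\|=\sqrt2$ and $P(X,1)\ge\|X-W\|$. In Instance II, (9) is immediate. There, $P(X,1)\le\tau$ implies $\|X\|\le1+\tau$ and $\langle W,X\rangle\ge1-\tau$, so $\|X-W\|^2\le4\tau+\tau^2<1/16$.

The functions $\gamma_j$ depend on disjoint variables, and their first two derivatives are bounded by absolute constants. Thus $\nabla\Phi$ is $C$-Lipschitz. The function $h$ is convex, positively homogeneous and $C$-Lipschitz. Finally,
$$f\ge0,\quad f(0)\le6T,\quad \|\nabla_i\Phi\|\le C(B_i+\sqrt T),\quad \|\nabla\Phi\|\le C(\max_iB_i+\sqrt T).\tag{11}$$

The selection $\zeta$ gives stage $j$ the weight $\pi(z_j)_+/\|(\pi(z_l)_+)_l\|$, with $0/0=0$. It multiplies this weight by the gradient of the first active piece of $\pi$. The gradient of a norm at the origin is taken to be zero.

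**Lemma 6.1 (large subgradients).** Both instances have the following properties.

(a) If $r_T>1/4$, there is a unit vector $D$ with $f'(x;D)\le-c_0$, and each $D_j$ is a nonnegative multiple of $W-X_j$. In particular, $\operatorname{dist}(0,\partial f(x))\ge c_0$.

(b) There is an absolute constant $C_1$ such that $\langle g,x\rangle\ge f(x)-C_1T$ for all $x$ and all $g\in\partial f(x)$.

*Proof.* (a) Write $P_j=P(X_j,\gamma_{j-1})$. The first index $j$ with $r_j>1/4$ has $\gamma_{j-1}=1$, so $P_j>\tau$ by (10). Let $\omega$ be the unit vector proportional to $((P_j-\tau)_+)_j$.

If $\omega_j>0$, then (9) gives $r_j>0$ and $P_j\ge\max\{\tau,r_j-3\}\ge c_0r_j$. For these indices put $D_j=\omega_j(W-X_j)/r_j$. For the others put $D_j=0$.

Along $D$, every $\gamma_j$ has derivative $\dot\gamma_j\ge0$, and $\dot\gamma_0=0$. If $\omega_j>0$, convexity and $P(W,\cdot)=0$ show that the derivative of $P_j$ is at most $-c_0\omega_j+3\dot\gamma_{j-1}$. The first term of (8), viewed as a function of $(P_j)_j$, has gradient $\omega$. Therefore
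$$f'(x;D)\le\sum_j\omega_j(-c_0\omega_j+3\dot\gamma_{j-1})-3\sum_j\dot\gamma_j\le-c_0.$$

(b) With the $\gamma_j$ frozen, (8) is convex in $x$ and is at most $6T$ at the origin. Its derivative along $-x$ is therefore at most $6T-f(x)$. The variation of the $\gamma_j$ adds at most $6\sum_j|\dot\gamma_j|\le CT$, since $\nabla\gamma_j=0$ unless $\|X_j\|\le3/2$. Now use $\langle g,-x\rangle\le f'(x;-x)$. ∎

For part (c) of the theorem, we move the hard region away from the origin, to a place where the Jacobian is allowed to be large. Take $B_i=B=T$, and append a scalar variable $t$ to the first block. Put
$$\varphi(t)=1-\eta(t/T),\qquad \psi(x,t)=\varphi(t)^2\eta(\|x\|/T),\qquad \Theta(x)=\sum_j(\|X_j\|-1)_+^2.$$
The *lifted instance* is
$$\check f(x,t)=\psi(x,t)f(x)+A_1\Theta(x)+A_2(T-t)_+.$$
Since $h$ is positively homogeneous, $\check f$ is the composition of
$$\check\Phi=(\psi\Phi,\ A_1\Theta,\ A_2(T-t))\quad\text{and}\quad \check h(z,\sigma_1,\sigma_2)=h(z)+\sigma_1+(\sigma_2)_+.$$

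**Lemma 6.2 (lifted instance).** There are absolute constants $A_1,A_2,T_0$ such that the following holds for $T\ge T_0$. The Jacobian $\nabla\check\Phi$ is $C$-Lipschitz, $\|\nabla\check\Phi(0)\|\le C$, $\check f\ge0$ and $\check f(0)\le CT$. If $r_T>1/4$, then $\operatorname{dist}(0,\partial\check f(x,t))\ge c_0$.

*Proof.* We have $\|\nabla\psi\|\le C/T$ and $\|\nabla^2\psi\|\le C/T^2$. On the support of $\psi$, we have $\|\nabla\Phi\|\le CT$ and $\|\Phi\|\le CT^2$. Hence the second derivative of $\psi\Phi$ is bounded by $C$. Also, $\nabla\Theta$ is $2$-Lipschitz, and $\psi$ and $\Theta$ vanish near the origin. This proves the regularity claims.

Suppose that $r_T>1/4$ and that some subgradient $(g_x,g_t)$ has norm less than $c_0$. The chain rule gives $g_x=\psi g+f\nabla_x\psi+A_1\nabla\Theta$ for some $g\in\partial f(x)$. By Lemma 6.1(b) and the inequality $2a(a-1)_+\ge(a^2-1)_+$ for $a\ge0$,
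$$\|x\|\ge\langle g_x,x\rangle\ge\psi(f-C_1T)+f\langle\nabla_x\psi,x\rangle+A_1(\|x\|^2-T)_+.\tag{12}$$
The term $f\langle\nabla_x\psi,x\rangle$ vanishes unless $T/4\le\|x\|\le T/2$. There its magnitude is at most $CT^2\le C_2\|x\|^2$. Choose $A_1=C_2+1$. Then (12) forces $\|x\|\le C\sqrt T$, which is less than $T/4$ if $T_0$ is large. Consequently $\nabla_x\psi=0$ and $\psi=\varphi^2$.

If $t\ge T$, then $g_x=g+A_1\nabla\Theta$. The direction $D$ of Lemma 6.1(a) satisfies $\langle\nabla\Theta,D\rangle\le0$, because $\langle X_j,W-X_j\rangle\le0$ whenever $\|X_j\|\ge1$. Hence $\langle g_x,D\rangle\le-c_0$, a contradiction.

If $t<T$, then $g_t=2\varphi\varphi'f-A_2$. We claim that $\varphi f\le CT$. This is clear if $f\le2C_1T$. Otherwise (12) gives $\varphi^2f\le C\sqrt T$, while (11) gives $f\le CT^{3/2}$. Multiplying these bounds proves the claim. Thus $|2\varphi\varphi'f|\le C_3$, with $C_3$ independent of $A_2$. Choosing $A_2=C_3+1$ gives $g_t\le-1$, again a contradiction. ∎

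### 6.2 The cost of each stage

Apply independent, uniformly distributed orthogonal maps to the following spaces: each row group of each $X_j$, each output matrix $Z_j$, and, in Instance II, each output vector $b_j$. Leave the scalar coordinates unchanged. The rotated instance is
$$U_{\rm out}\Phi(U_{\rm in}^\top\cdot),\qquad h(U_{\rm out}^\top\cdot).$$
It has the same block structure and satisfies the same bounds.

**Lemma 6.3 (slow progress).** Consider Instance I with composite queries, Instance II with $N=1$ and composite queries, or Instance II with RCS queries. If $Q\le TH/4$ and $m$ is large enough, then the unrotated output satisfies $r_T\ge1/2$ with probability at least $1/2$.

*Proof.* Fix the random seed of the algorithm. We may assume that it makes exactly $Q$ queries, and we regard its output as query $Q+1$. All vectors below are in unrotated coordinates.

Let $\mathcal Z\subset\mathbb R^m$ be the span of all rows of all Gaussian vectors supplied by Lemma 4.3. Its law is rotation invariant, and its dimension is bounded independently of $m$. Let $\Pi$ be the projection onto $\operatorname{span}(e_1,\dots,e_{B^2})$, where we take $B=1$ in Instance I. We have $\mathbb E\|\operatorname{proj}_{\mathcal Z}e_k\|^2=\mathbb E\dim\mathcal Z/m$. For large $m$, Markov's inequality therefore shows that, with probability at least $1/2$,
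$$\|\Pi\xi\|\le\delta\|\xi\|\quad\text{for all }\xi\in\mathcal Z,\qquad \delta=\frac1{400B}.\tag{13}$$
Assume (13). Call a row *clean* if it lies in $\mathcal Z$, and call a matrix clean if all its rows are. By Lemma 4.3, within each rotated space, any subspace that contains all clean elements and all earlier answers also contains the next submitted vector.

Let $t_j$ be the first query whose point $x$ has $r_j<1/2$, with $t_j=\infty$ if there is none. Put $t_0=1$. We prove that
$$t_j<\infty\ \Longrightarrow\ t_j>t_{j-1}+H/4.\tag{14}$$
This suffices, since $t_T<\infty$ would then give $t_T>1+TH/4\ge Q+1$.

Fix $j$ with $t_j<\infty$, and consider the queries before $t_j$. At these queries $\nabla\gamma_j=0$. At those that also precede $t_{j-1}$, we have in addition $\gamma_{j-1}=0$ and $\nabla\gamma_{j-1}=0$. Write $X,X',Z,Z'$ for the stage-$j$ matrix components of $x,u,z,y$.

The target $W$ has exactly $H$ nonzero entries, each equal to $H^{-1/2}$. We will designate at most $(t_j-t_{j-1})_+$ of these positions as *exposed*. We then show that, at query $t_j$, the entries of $X$ in the remaining positions have norm at most $2\delta\|X\|$.

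*Instance I.* On the output side, the stage-$j$ matrix answers are a multiple of $Z$, the matrix $MX-\gamma_{j-1}MW$, and the matrix $MX'-\langle\nabla\gamma_{j-1},u\rangle MW$. On the input side, the answer is $M_i^\top$ applied to group $i$ of $Z'$. By induction, all these answers are clean before $t_{j-1}$.

Let $n_i$ count the answered queries with index $i$ from query $t_{j-1}$ onward. We claim that, in group $i$, the input rows beyond $n_i$ and the output rows beyond $n_i+1$ are clean. This follows by induction from three facts:

- $MW$ is supported on the first row of each group.
- Row $k$ of $M_iX$ involves only rows $k-1$ and $k$.
- Row $k$ of $M_i^\top Z'$ involves only rows $k$ and $k+1$, and requesting this product increases $n_i$ by one.

At query $t_j$, at most $\sum_in_i=(t_j-t_{j-1})_+$ rows of $X$ are therefore not clean. Expose the first entry of each such row. The required bound follows from (13).

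*Instance II.* We first show that if $Z$ and $b$ are clean and $\pi(Z,b,a)>0$, then no piece $\langle e_1,b\rangle-\langle V_k,Z\rangle$ is active. Put $\nu=\max\{\|Z\|/B,\|b\|\}$. By (13), the value $L$ of such a piece is at most $2B\delta\nu=\nu/200$. If the piece were active, we would have $L\ge\nu-a$ and $L>\tau a$. These imply $L>\nu/101$, a contradiction.

A composite query returns the stage-$j$ matrices $BX$, $BX'$, $BZ'$, and a multiple of either $Z$ or a single $V_k$. Its answers in the space of $b_j$ are multiples of $b$ or of $e_1$, and $e_1$ enters only through $\gamma_{j-1}$, its derivative, or an active piece of the above form. An RCS query returns only row $i$ of a multiple of either $X$ or a single $V_k$. By the previous paragraph and induction, all stage-$j$ answers are clean before $t_{j-1}$.

From then on, each query introduces at most one vector $e_k$ into one row $i$ of these matrices. For composite queries, this uses $N=1$. Expose the position $(i,k)$ when this happens. By induction, row $i$ of every stage-$j$ matrix has the form $\xi+e$, where $\xi\in\mathcal Z$ and $e$ is supported on the exposed positions of that row. Its unexposed entries in the first $B^2$ columns are entries of $\Pi\xi$. By (13),
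$$\|\Pi\xi\|\le2\delta\|(I-\Pi)\xi\|\le2\delta\|\xi+e\|.$$
Summing the squares over rows gives the required bound.

*Conclusion for both instances.* At query $t_j$ we have $\|X\|\le3/2$. If at most $H/4$ positions were exposed, we would obtain $r_j\ge\sqrt{3/4}-3\delta>1/2$. This contradicts the definition of $t_j$ and proves (14). ∎

### 6.3 Proof of Theorem 6.1

Normalize the outer functions to be $1$-Lipschitz. There is an absolute constant $C_0\ge1$ such that all the instances, including the lifted ones, satisfy Assumption 2.1 with constants $C_0$ and $C_0T$ in place of $\rho$ and $\Delta$. We may also use $C_0$ in the Jacobian bounds of (11) and Lemma 6.2.

Let $x$ be a point with $r_T\ge1/2$, and let $\hat x$ be its proximal point for the parameter $1/(2C_0)$. Either $\|x-\hat x\|\ge1/4$, or $r_T(\hat x)>1/4$. In both cases, (3) and Lemma 6.1 or 6.2 show that the envelope gradient at $x$ has norm at least $c_0$.

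Put $\alpha=2\varepsilon/c_0$ and $R=C_0\alpha/\rho$, and replace the inner map $\Phi$ by $\alpha R\,\Phi(\cdot/R)$. By homogeneity, the objective becomes $\alpha Rf(\cdot/R)$. The new Jacobian is $\rho$-Lipschitz. Jacobian norms and envelope gradients are multiplied by $\alpha$, and the initial gap is at most $C_0^2\alpha^2T/\rho$. With $c_1=c_0/(4C_0)$, choose
$$T=\lfloor c_1^2\rho\Delta/\varepsilon^2\rfloor.$$
The gap is then at most $\Delta$, and $T\ge T_0$ when $c$ is small. By Lemma 6.3, an algorithm using at most $TH/4$ queries returns a point with $\|\nabla f_\lambda\|\ge2\varepsilon$ with probability at least $1/2$. Averaging over the rotations gives a fixed instance with this property.

(a) Take $B_i=\lfloor c_1G_i/\varepsilon\rfloor$ and $B=\lfloor c_1G/\varepsilon\rfloor$, which are positive when $c$ is small. Since $G_i^2\ge\rho\Delta$, we have
$$\alpha C_0(B_i+\sqrt T)\le G_i,\qquad \alpha C_0(B+\sqrt T)\le G.$$
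Instance I is therefore admissible and gives the bound $T\sum_iB_i/4$.

For the other term, take Instance II with one block, and precompose it with the map
$$(x_1,\dots,x_N)\mapsto\sum_ia_ix_i,\qquad a_i=G_i\Big/\Big(\sum_lG_l^2\Big)^{1/2}.$$
This map has orthonormal rows, so it preserves Assumption 2.1 and the norm of the envelope gradient. The block Jacobians have norm at most $a_iG\le G_i$. Each composite query can be answered with one query to the one-block instance. This gives the bound $TB^2/4$. The larger of the two bounds is at least half their sum, which proves (a).

(b) Instance II with $N$ blocks and $B=\lfloor c_1G/\varepsilon\rfloor$ gives the bound $TNB^2/4$.

(c) Use the lifted instances. After scaling, their Jacobians at the origin have norm at most $\alpha C_0\le\sqrt{\rho\Delta}$. The functions $\psi$ and $\Theta$ are invariant under the rotations. Hence a composite query to a lifted instance can be answered with one composite query to the underlying instance, and Lemma 6.3 still applies.

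Instance I gives the bound $NT^2/4$. The one-block Instance II, lifted and then precomposed as in (a) with $a_i=N^{-1/2}$, gives $T^3/4$. Taking the larger of the two proves (c). ∎

## 7 Conclusion

Updating one auxiliary vector in the outer space removes the number of blocks from the leading term of the complexity of coordinate subgradient methods. With a bounded Jacobian, the optimal dimension-free complexity is $\Theta(\varepsilon^{-4}+N\varepsilon^{-3})$, compared with $\Theta(N\varepsilon^{-4})$ for methods that use only block subgradients of $f$. For convex Lipschitz $h$ and a Jacobian that is only Lipschitz, it is $\Theta(\varepsilon^{-6}+N\varepsilon^{-4})$. Our lower bounds use high-dimensional blocks. They do not determine the complexity for scalar blocks, or the sharp dependence on the parameters when $G_i^2<\rho\Delta$.
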